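# Internal validity without ignorability: When the effect in a selected sample is identified but neither mean is

Claude

*Autonomous unpublished manuscript*

## Abstract

A study is internally valid if it recovers the average effect of treatment among the units it selected. Graphical criteria for internal validity identify the mean outcome of these units under each treatment and then subtract. We ask whether the difference can be identified when neither mean can. It can. Suppose treatment is assigned by a fair coin, the outcome is binary, and selection depends in any way on the outcome and on unobserved traits. Then the effect in the selected sample is twice the rate at which treatment and outcome agree, minus one. This holds even when the sample's risk difference and odds ratio point the wrong way, and it yields exact finite-sample inference. We then classify every causal graph, with arbitrary latent confounding, for a binary treatment randomized with known probability $\pi$. Either both means are identified, or no linear combination of them is, or exactly one is: $\pi$ times the treated mean minus $1-\pi$ times the untreated mean. A three-part graphical criterion decides which case holds, and also determines when data on the excluded units would help.

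## 1 Introduction

Randomizing a treatment $D$ does not protect a study whose sample is chosen afterwards. Selection on the outcome $Y$ is usually regarded as the hardest case, because no covariate adjustment can repair it.

Rohde and Hazlett (2022) give a graphical account of such threats. They define internal validity by the average effect among the selected, $\mathbb E[Y_1-Y_0\mid S=1]$. They then study the distributions $p(Y_d\mid S=1)$, from which this effect can be computed. Their criterion fails under selection on an outcome that treatment affects, and they show that selection on a mediator destroys ignorability for the total effect.

Identifying both distributions is sufficient for internal validity. Is it necessary? If not, which selection mechanisms leave the effect identified while hiding both of its terms?

We answer these questions for randomized studies, with four findings.

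1. With a fair coin and a binary outcome, any selection that treatment influences only through the outcome leaves the effect identified.
2. The resulting estimator is exactly unbiased given the set of selected units, and it is the only estimator with this property.
3. In a general graph, the effect survives without its terms only if the coin is fair and all influence of treatment on the outcome and on selection passes through one other binary variable. Our criterion gives the exact further conditions.
4. Observing the excluded units removes exactly one of those conditions.

## 2 Working example: Who writes a review?

Consider a hypothetical firm that assigns each customer to a new ($D=1$) or old ($D=0$) service by a fair coin. It learns whether a customer was satisfied ($Y=1$) only if the customer writes a review ($S=1$). Writing depends on satisfaction and on temperament, but not otherwise on the service received.

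**Table 1: Customers and expected numbers of reviews in each cell $(D,Y)$**

| Customers | $(Y_0,Y_1)$ | Writes a review | (1,1) | (1,0) | (0,1) | (0,0) |
|---|---|---|---|---|---|---|
| 100 helped | (0,1) | if satisfied | 50 | 0 | 0 | 0 |
| 40 hurt | (1,0) | if dissatisfied | 0 | 20 | 0 | 0 |
| 28 always satisfied | (1,1) | always | 14 | 0 | 14 | 0 |
| 2 never satisfied | (0,0) | always | 0 | 1 | 0 | 1 |
| **Total** | | | **64** | **21** | **14** | **1** |

The firm sees only the last row. The risk difference there is $64/85-14/15\approx-0.18$ and the odds ratio is $0.22$, so the new service looks harmful. Yet 50 of the 100 reviewers were helped and 20 were hurt. Their average effect is $+0.30$.

Now count the reviews in which $Y=D$ and subtract the rest: $(65-35)/100=0.30$. The match is not an accident. A helped customer always has $Y=D$, and a hurt customer never does. An unaffected customer makes the same decision to write under either service. Among unaffected reviewers the coin is therefore still fair, and their agreements and disagreements cancel in expectation.

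## 3 Background

**Notation and key quantities.** The treatment $D\in\{0,1\}$ is randomized with known probability $\pi=p(D=1)\in(0,1)$. We write $\pi_1=\pi$ and $\pi_0=1-\pi$. Subscripts on variables denote interventions on $D$. Define

$$m_d=\mathbb E[Y_d\mid S=1],\qquad \text{SPATE}=m_1-m_0,\qquad \Delta_\pi=\pi m_1-(1-\pi)m_0 .$$

The SPATE is the selected-population average treatment effect of Rohde and Hazlett. Both means condition on actual selection, so they refer to the same units. With a fair coin, $\text{SPATE}=2\Delta_{1/2}$.

**Graphs and models.** Let $G$ be an acyclic graph on $V\cup\{S\}$ with directed and bidirected edges, with $D,Y\in V$ and no arrowhead into $D$. The node $S$ may have children. A *model* has one exogenous variable per node and one per bidirected edge, all independent. Each node is a function of its parents, its own exogenous variable, and those of its bidirected edges. A function may ignore some of its arguments.

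Each node has a finite set of at least two values, and $Y$ is real-valued. A model is *positive* if $p(v,s)>0$ everywhere. We write $An(X)$ for the ancestors of $X$, including $X$. A *district* of a graph is a connected component under its bidirected edges.

**Identification.** A quantity is *identified from the sample* if it takes the same value in any two positive models with the same $\pi$ and the same $p(v\mid S=1)$. It is *identified from a census* if this holds with $p(v,s)$ in place of $p(v\mid S=1)$.

We assume that $Y$ and $S$ both descend from $D$. The other cases are immediate. If $Y$ does not, then $m_d=\mathbb E[Y\mid S=1]$. If $S$ does not, then $m_d=\mathbb E[Y\mid D=d,S=1]$.

## 4 Proposal

We first treat selection on a binary outcome and then general graphs. All proofs are in Appendix A.

### 4.1 Selection on a binary outcome

Let $Y\in\{0,1\}$, and let $S^y$ indicate whether a unit would be selected if its outcome were $y$. Assume that $S=S^Y$, that $p(S=1)>0$, and that $D$ is independent of $(Y_0,Y_1,S^0,S^1)$. These four variables may be dependent in any way, and positivity is not required. Put

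$$q_{dy}=p(D=d,Y=y\mid S=1),\qquad a=q_{11}+q_{00},\qquad \bar n_y=\min_d\, q_{dy}/\pi_d .$$

**Agreement Results.**

- (sharp set) The pairs of means compatible with $q$ are exactly
$$m_1=a+(1-\pi)x,\qquad m_0=1-a+\pi x,\qquad -\bar n_0\le x\le\bar n_1. \tag{1}$$
- (fair coin) If $\pi=1/2$, then
$$\text{SPATE}=2\,p(Y=D\mid S=1)-1. \tag{2}$$
- (any coin) The sharp interval for the SPATE has width $|1-2\pi|(\bar n_0+\bar n_1)\le|1-2\pi|$.

In the working example, $m_1$ can lie anywhere in $[0.64,0.79]$ and $m_0$ anywhere in $[0.34,0.49]$, but the two move together. Even under 2:1 allocation, the interval for the SPATE has width at most $1/3$. The assumption-free interval of Manski (1990) has width 1.

There is also an exact version for the sample in hand. Fix $n$ units with binary potential outcomes and assign treatment by independent fair coins. Let the sample $\mathcal I$ be any function of the observed outcomes of all $n$ units and of quantities that are fixed or independent of the coins. Write $N=|\mathcal I|$, let SATE be the average effect over $\mathcal I$, and define

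$$\hat\tau=\frac1N\sum_{i\in\mathcal I}(2D_i-1)(2Y_i-1).$$

**Finite Sample Results.** Conditional on any nonempty $\mathcal I$:

- (exact error) $N(\hat\tau-\text{SATE})$ is a sum of at most $N$ independent fair signs. So $\hat\tau$ is unbiased, with variance at most $1/N$.
- (coverage) The interval $\hat\tau\pm\sqrt{2\log(2/\alpha)/N}$ contains the SATE with probability at least $1-\alpha$.
- (uniqueness) No other function of the selected records $(D_i,Y_i)$ is conditionally unbiased for all such populations and selection rules.

These results cover case-control sampling within a trial. They also cover an adversary who knows every potential outcome and picks the sample after seeing the outcomes, but is not shown the assignments.

### 4.2 The last bottleneck criterion

In the example, one binary variable carries all of the treatment's influence on both $Y$ and $S$. The following definition locates the variable that must play this role in general.

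**Definition 1 (Last bottleneck).** A node is a *bottleneck* if it lies on every directed path from $D$ to $Y$ and on every directed path from $D$ to $S$, endpoints included. The node $D$ is a bottleneck, and all bottlenecks lie along one directed path. Let $B$ be the last of them.

Let $A=An(Y)\cup An(S)$, and let $G_A$ be the subgraph induced by $A$. Let $C_Y$ be the set of children of $B$ in $An(Y)$, and $C_S$ the set of children of $B$ in $An(S)$. We regard the value sets of $D$, $S$, $Y$ and $B$ as given. The other nodes may have any finite value sets.

**Definition 2 (Last Bottleneck Criterion, LBC).**

1. $B$ is binary.
2. No district of $G_A$ meets both $C_Y$ and $C_S$. In particular, these sets are disjoint.
3. $B\ne S$, and the district of $G_A$ containing $B$ does not meet $C_Y$.

**Identification Results.** The following holds for every $\pi$ and for identification from the sample.

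- (both means) If LBC holds and $B=D$, then $m_1$ and $m_0$ are identified.
- (one contrast) If LBC holds and $B\ne D$, then $\alpha m_1+\beta m_0$ is identified if and only if $(\alpha,\beta)$ is a multiple of $(\pi,-(1-\pi))$.
- (nothing) If LBC fails, then $\alpha m_1+\beta m_0$ is identified only for $\alpha=\beta=0$.

In particular, **the SPATE is identified if and only if LBC holds and either $B=D$ or $\pi=1/2$.**

The identifying formula is explicit. Code $B$ as $0$ or $1$, let superscripts denote interventions on $B$, and put $J=\mathbb 1\{B=D\}$. Then

$$\Delta_\pi=\mathbb E\big[(J-1+\pi)\,Y^1+(\pi-J)\,Y^0\ \big|\ S=1\big]. \tag{3}$$

If $B=Y$, then $Y^0$ and $Y^1$ are constants. Otherwise LBC lets us replace $Y^b$ in (3) by $w_bY$, where the weight $w_b$ in Lemma A.3 is computed from the sample.

### 4.3 Excluded units and stratified designs

**Census Results.** For identification from a census, the Identification Results hold with condition 3 deleted from LBC.

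Condition 3 is automatic when $B=D$. So when treatment affects selection, a census never identifies an individual mean that the sample does not. It can, however, identify the contrast.

The classification also covers designs in which $D$ has observed parents $X$, no bidirected edges, and known assignment probabilities in $(0,1)$. Put $g=1/p(D\mid X)$, and define the *balanced effect*

$$\mathbb E[g\,(Y_1-Y_0)\mid S=1]\,\big/\,\mathbb E[g\mid S=1].$$

This is an average of the selected units' own effects, with known positive weights. It is identified from the sample if and only if LBC holds after the arrows into $D$ are deleted.

## 5 Discussion

### 5.1 Connections to existing work

The closest work concerns effects in the selected sample. Rohde and Hazlett (2022) and Mathur and Shpitser (2025) give graphical conditions for adjustment. Sjölander (2023) examines selection that is influenced by the outcome but not by the exposure. Kenah (2023) separates cohort conditions, which recover risks, from case-control conditions, which recover odds ratios. We have not found (2) in this literature.

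The familiar positive result for outcome-dependent sampling is recovery of the odds ratio (Didelez et al., 2010; Bareinboim and Pearl, 2012). It rests on conditional independences such as $S\perp\!\!\!\perp D\mid Y$, which fails in our example. Other work gives bounds, either for population effects (Gabriel et al., 2022, 2023) or also for the selected population (Smith and VanderWeele, 2019; Zetterstrom and Waernbaum, 2022). Qiu et al. (2026) characterize identification of average effects through conditions on classes of distributions.

Graphical identification algorithms target whole distributions, whether counterfactual (Shpitser and Pearl, 2008; Correa et al., 2021) or interventional under selection (Abouei et al., 2024; Chen and Mooij, 2026). Their failure does not show that a contrast is unidentified. Our middle case consists of graphs in which every such approach to $p(Y_d\mid S=1)$ must fail, yet a balanced trial is internally valid.

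Several ingredients are borrowed.

- Condition 2 is a form of the recanting witness and recanting district conditions (Avin et al., 2005; Shpitser, 2013). Condition 3 resembles the condition for effects on the treated (Shpitser and Pearl, 2009). Identification when $B=D$ is an application of these ideas.
- Our weights use the factorization of Tian and Pearl (2002), and parity counterexamples are standard in this literature.
- It is classical that a trial identifies the share helped minus the share hurt, while only bounding each share (Tian and Pearl, 2000).
- The statistic $\hat\tau$ is known in settings without outcome-dependent selection. It is the class-variable transformation of Jaśkowski and Jaroszewicz (2012), and a midpoint-centered Horvitz–Thompson estimator (see Aronow and Lopatto, 2026).

Our contributions are the exactness of this statistic under selection, the sharp set (1), and the complete classification of contrasts.

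### 5.2 Library of examples

**Table 2: What is identified. The mediator $M$ is binary.**

| | Graph | $B$ | From the sample | From a census |
|---|---|---|---|---|
| (a) | $D\to Y\to S$, $Y\leftrightarrow S$, $Y$ binary | $Y$ | $\Delta_\pi$ only | $\Delta_\pi$ only |
| (b) | $D\to Y\to S$, $Y$ has three or more values | $Y$ | nothing | nothing |
| (c) | $D\to Y\to S$, $D\to S$ | $D$ | nothing | nothing |
| (d) | $D\to M\to Y$, $M\to S$ | $M$ | $\Delta_\pi$ only | $\Delta_\pi$ only |
| (e) | (d) with $D\to Y$ | $D$ | nothing | nothing |
| (f) | (d) with $M\leftrightarrow Y$ | $M$ | nothing | $\Delta_\pi$ only |
| (g) | $D\to M\to W\to Y$, $M\leftrightarrow Y$, $M\to S$ | $M$ | $\Delta_\pi$ only | $\Delta_\pi$ only |
| (h) | $D\to S\to Y$ | $S$ | nothing | $\Delta_\pi$ only |
| (i) | $D\to W\to Y$, $D\to S$, $S\leftrightarrow Y$ | $D$ | both means | both means |

Graph (d) shows that a total effect can survive selection on a mediator, whatever the number of outcome values. With a fair coin, (3) becomes

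$$\text{SPATE}=\big(2p(M=D\mid S=1)-1\big)\big(\mathbb E[Y\mid M=1,S=1]-\mathbb E[Y\mid M=0,S=1]\big).$$

Graph (e) confirms the negative conclusion of Rohde and Hazlett for a mediator accompanied by a direct effect. Graph (b) shows why two values are special. With three values, treatment can move units around a cycle of outcomes without changing any observable distribution.

### 5.3 Lessons

- The allocation ratio can decide whether the SPATE is identified.
- Under selection on the outcome, the known assignment probability matters. The difference in means replaces it with the treated share of the sample, which can reverse the sign.
- The assumption that treatment affects selection only through $Y$ needs a substantive defense. Every $2\times2$ table is compatible with it.
- The SPATE describes the selected units and may be far from the population effect.

Our negative results rule out formulas valid across all positive models. They do not rule out identification at particular distributions or under further assumptions. Their proofs work for any prescribed value sets, with one exception. The second half of condition 3 is shown to be necessary using four values at each interior node of one path from $B$ to $S$. We do not classify the cases in which those nodes are known to have fewer values.

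## A Technical Appendix

We give definitions, then lemmas, then the theorems. Lemma A.1 reduces the classification to $\pi=1/2$, which we assume in Section A.1 and in Lemmas A.4–A.10.

### A.1 Definitions

**Definition A.1 (Shift and twist).** Two positive models with the same $p(v,s)$ form a *shift* if their pairs $(m_1,m_0)$ differ by $(\gamma,\gamma)$ with $\gamma\ne0$. They form a *twist* if their SPATEs differ. A *sample twist* is defined in the same way, except that only $p(v\mid S=1)$ must agree.

A shift shows that only multiples of $m_1-m_0$ can be identified. A shift and a twist together show that no nonzero combination is.

It suffices to construct these pairs on small value sets. To enlarge a value set, split it into one block per original value, using consecutive blocks for $Y$. The node draws uniformly within its block, and its children read only the block. This preserves positivity and equality of laws. In $m_d$, the values of $Y$ are replaced by distinct block averages. For two values this is an increasing affine change, which preserves shifts and twists.

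**Definition A.2 (Parity model).** Let every node take values $\pm1$, with $D$ and $S$ represented by $\tilde D=2D-1$ and $\tilde S=2S-1$. Choose a set $F$ of directed edges and a set of *sources*. Sources are independent fair signs, each attached to one node other than $D$ or to both ends of a bidirected edge. For $X\ne D$, set

$$X=\varepsilon_X\prod_{P\to X\,\in F}P,\qquad \varepsilon_X=\eta_Xu_X .$$

Here $u_X$ is the product of the sources attached to $X$, and the $\eta_X$ are further independent signs with mean $\theta=1/4$.

For a configuration of the nodes, the *residual* $r_X$ is the product of the values of $X$ and its parents in $F$. Then $p(v,s)=\tfrac12p(\varepsilon=r)>0$.

Solving the equations gives $Y_d=(2d-1)^iW$ and $\tilde S=\tilde D^jW'$. Here $W$ and $W'$ are products of $\varepsilon$'s, and $i,j\in\{0,1\}$ are the parities of the numbers of directed $F$-paths from $D$ to $Y$ and to $S$. We call $(i,j)$ the *type* of the model.

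The model is *linked* if $W$ and $W'$ contain the same nonempty set of sources after squares are cancelled. In that case $\mathbb EW=\mathbb EW'=0$ and $\gamma=\mathbb E[WW']>0$. Hence $p(S=1)=1/2$ and $m_d=\mathbb E[Y_d\tilde S]$, so

$$(m_1,m_0)=\begin{cases}(\gamma,\gamma)&\text{for type }(0,0),\\ (\gamma,-\gamma)&\text{for type }(1,0),\\ (0,0)&\text{for types }(0,1)\text{ and }(1,1).\end{cases} \tag{4}$$

**Definition A.3 (Forest construction).** Suppose $B\notin\{Y,S\}$ and $C_Y\cap C_S=\emptyset$. For each node of $A\setminus\{B,Y,S\}$, choose one outgoing edge into $A$, and let $F_0$ be the set of chosen edges. Following $F_0$ from a node of $A$ ends at $B$, $Y$ or $S$. This partitions $A$ into sets $T_B,T_Y,T_S$.

Since $B$ is a bottleneck, $D\in T_B$. Since $C_Y\cap C_S=\emptyset$, we have $C_Y\subseteq T_Y$ and $C_S\subseteq T_S$. Let $W_B,W_Y,W_S$ be the products of the $\varepsilon_X$, $X\neq D$, over the three sets.

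Given a bidirected path $x_0\leftrightarrow\dots\leftrightarrow x_k$ in $G_A$, put one source on each of its edges. Each source occurs twice in $W_BW_YW_S$ and cancels. A product of the $\varepsilon_{x_i}$ over a nonempty proper subset of the path contains some source exactly once, and so has mean zero. Therefore

$$p(v,s)\ \propto\ \Big(1+\theta^{k+1}\prod_{i=0}^kr_{x_i}\Big)\prod_{X\notin\{D,x_0,\dots,x_k\}}(1+\theta r_X). \tag{5}$$

### A.2 Lemmas

#### A.2.1 Identification

**Lemma A.1.** *If the Identification and Census Results hold for $\pi=1/2$, they hold for every $\pi$.*

*Proof.* Put $\Gamma_d=\mathbb E[Y_dS_{1-d}]/\mathbb E[S_0+S_1]$, which does not depend on $\pi$. Also put
$$\rho=\mathbb E[1/\pi_D\mid S=1]=\mathbb E[S_0+S_1]/p(S=1).$$
Splitting on the value of $D$ gives
$$m_1=\mathbb E[DY\mid S=1]+(1-\pi)\rho\,\Gamma_1,\qquad m_0=\mathbb E[(1-D)Y\mid S=1]+\pi\rho\,\Gamma_0 .$$
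Since $\rho>0$ is observable, $\alpha m_1+\beta m_0$ is identified exactly when $\alpha(1-\pi)\Gamma_1+\beta\pi\Gamma_0$ is.

Changing $\pi$ multiplies $p(v,s)$ by a known positive function of $d$. It therefore does not change which models have equal sample laws, or equal census laws. So the identified combinations of $\Gamma_1$ and $\Gamma_0$ are the same for all $\pi$. For each $\pi$, the combination $\Gamma_1-\Gamma_0$ corresponds to $\Delta_\pi$. ∎

**Lemma A.2.** *If $B$ is binary, then (3) holds.*

*Proof.* Condition on all exogenous variables except that of $D$. Because $B$ is a bottleneck, $Y^b$ and $S^b$ are now constants, with $Y_d=Y^{B_d}$ and $S_d=S^{B_d}$. Let $H$ be the integrand in (3).

If $(B_0,B_1)=(0,1)$, then $J=1$. If $(B_0,B_1)=(1,0)$, then $J=0$. In both cases $H=\pi Y_1-(1-\pi)Y_0$ for either value of $D$.

If $B_0=B_1=b$, then $S$ does not depend on $D$, and $J$ has mean $\pi_b$. So $H$ has mean $(2\pi-1)Y^b=\pi Y_1-(1-\pi)Y_0$.

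In every case, $HS$ and $(\pi Y_1-(1-\pi)Y_0)S$ have the same conditional mean. Average and divide by $p(S=1)$. ∎

For a set $K$ of nodes, let $Q_K(v)$ be the probability that their equations return $v_K$ when all parent inputs are set according to $v$. Here $v$ includes a coordinate for $S$. We use the following result of Tian and Pearl (2002). For a topologically ordered set of nodes closed under taking parents, the joint law is $\prod_KQ_K(v)$ over the districts $K$ of the induced subgraph, and
$$Q_K(v)=\prod_{j\in K}p(v_j\mid v_{<j}).$$

**Lemma A.3.** *Suppose conditions 2 and 3 hold and $B\ne Y$. Let $R$ be the set of strict descendants of $B$ in $An(Y)$. Then $A$ has a topological order with $R$ last, and $D,B,S\notin R$. Let $R^*$ be the nodes of $R$ whose district in $G_A$ meets $C_Y$. Let $v^b$ be $v$ with its $B$ coordinate set to $b$, and define*
$$w_b(v)=\prod_{j\in R^*}\frac{p(v_j\mid v^b_{<j})}{p(v_j\mid v_{<j})}.$$
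*Then $\mathbb E[fY^b]=\mathbb E[f\,w_bY]$ for every function $f$ of the variables in $A\setminus R$. On $S=1$, the weight $w_b$ depends only on $p(v\mid S=1)$.*

*Proof.* No node of $R$ lies in $An(S)$, since otherwise a child of $B$ would lie in $C_Y\cap C_S$. It follows that every child in $A$ of a node of $R$ is again in $R$. So $A'=A\setminus R$ is closed under taking parents, and it contains $D$, $B$ and $S$.

Consider the actual values of $A'$ together with the values of $R$ under the intervention $B=b$. They solve the original equations, except that members of $C_Y$ read $b$ in place of $B$. By conditions 2 and 3, a district meeting $C_Y$ contains neither $B$ nor a member of $C_S$. The joint law of these values is therefore
$$\prod_{K\cap C_Y=\emptyset}Q_K(v)\prod_{K\cap C_Y\ne\emptyset}Q_K(v^b).$$

Fix a district $K$ meeting $C_Y$. The set $K\cap A'$ is a union of districts of $G_{A'}$, so $\prod_{j\in K\cap A'}p(v_j\mid v_{<j})=Q_{K\cap A'}(v)$. This factor does not involve the $B$ coordinate, because $K\cap A'$ contains neither $B$ nor a child of $B$. The displayed law thus equals $p(v_A)w_b(v)$, which proves the identity.

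Finally, $S$ precedes $R$ in the order, so every factor of $w_b$ conditions on $S$. ∎

**Lemma A.4.** *If conditions 1 and 2 hold and condition 3 fails, the SPATE is identified from a census.*

*Proof.* We first show that
$$\mathbb E[(Y_1-Y_0)S]=\mathbb E[(2D-1)Y(S^0+S^1)]. \tag{6}$$
Condition as in Lemma A.2. If $B_0=B_1$, both sides vanish. Otherwise both equal $(Y_1-Y_0)(S^0+S^1)/2$.

If $B=S$, then $S^0+S^1=1$ and the right side of (6) is observable in a census. If $B\ne S$, the district of $B$ meets $C_Y$. Then $B\ne Y$, and by condition 2 that district misses $C_S$. The identity in Lemma A.3 now applies with $Y$ and $S$ exchanged and $f=(2D-1)Y$. It expresses the right side of (6) through $p(v,s)$. ∎

#### A.2.2 Failure even with a census

**Lemma A.5.** *There are directed paths from $B$ to $Y$ and from $B$ to $S$ that share only $B$.*

*Proof.* If $B\in\{Y,S\}$, take one path to be trivial. Otherwise, if no such paths existed, Menger's theorem would give a single node other than $B$ lying on all directed paths from $B$ to $Y$ and to $S$. That node would be a later bottleneck. ∎

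**Lemma A.6.** *If a child $c$ of $D$ lies in $An(Y)\cap An(S)$, there is a shift. In particular, there is a shift whenever $B\ne D$.*

*Proof.* Let $F$ be a directed tree rooted at $c$ that reaches $Y$ and $S$, and attach one source to $c$. This parity model is linked and has type $(0,0)$. Adding $D\to c$ gives a linked model of type $(1,1)$.

Only the residual $r_c$ changes. Since $\varepsilon_c$ is a fair sign independent of the other $\varepsilon$'s, the law does not change. Apply (4). If $B\ne D$, take $c$ to be the second node on a directed path from $D$ to $B$. ∎

**Lemma A.7.** *If condition 1 fails, there is a twist.*

*Proof.* Here $B\notin\{D,S\}$. Let $F$ consist of a directed path from $D$ to $B$ and the two paths of Lemma A.5. Use the parity equations without sources, with the following changes.

Let $T$ be the sign-valued node before $B$ on the first path, possibly $\tilde D$. Set
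$$B=U+\sigma\,\mathbb 1\{T=1\}\pmod 3,$$
where $U$ is uniform on $\{0,1,2\}$ and $\sigma\in\{0,1\}$ indexes the two models. The next node toward $Y$, if there is one, reads $B$ as $+1$ when $B=1$ and as $-1$ otherwise. The next node toward $S$ reads $B$ as $+1$ when $B=0$ and as $-1$ otherwise. For either $\sigma$, the node $B$ is uniform given its predecessors, so the two laws agree.

Put $\mu(b)=\mathbb EY^b$ and $s(b)=\mathbb ES^b$. Then $s(0)>s(1)=s(2)$ and $\mu(1)\ne\mu(2)$. The last inequality also holds if $B=Y$, with any three distinct numerical values assigned to the three states.

For $\sigma=0$ we have $Y_1=Y_0$. For $\sigma=1$, write $T_d=(2d-1)W_T$, where $\lambda=\mathbb EW_T>0$. The pair $(B_0,B_1)$ is $(U,U+1)$ if $W_T=1$, and $(U+1,U)$ otherwise. The two branches use independent noise, so
$$\mathbb E[(Y_1-Y_0)S]=\frac\lambda3\sum_{u \bmod 3}\big(\mu(u+1)-\mu(u)\big)\frac{s(u+1)+s(u)}2=\frac\lambda6\big(s(0)-s(1)\big)\big(\mu(1)-\mu(2)\big).$$
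This is nonzero. ∎

**Lemma A.8.** *If condition 2 fails, there is a twist and there is a shift.*

*Proof.* Both $C_Y$ and $C_S$ are nonempty, so $B\notin\{Y,S\}$.

*[Some $c$ lies in $C_Y\cap C_S$.]* Lemma A.6 gives a shift, whether or not $B=D$.

For the twist, follow a directed path from $c$ toward $Y$ until it first meets one of the paths of Lemma A.5, and reroute that path through $c$. We obtain paths $P$ and $P'$ that share only $B$ and end at $Y$ and $S$ in some order, with $P$ beginning $B\to c$.

Next take a directed path from $c$ to the end of $P'$. Let $P''$ be its segment from its last node on $P$ to the first subsequent node on $P'$. Let $F$ consist of $P$, $P'$, $P''$ and a directed path from $D$ to $B$. Attach one source to $c$.

In $F$, the node $c$ has exactly one path to each of $Y$ and $S$, so the model is linked. The node $D$ has one path to the end of $P$ and two to the end of $P'$. Deleting $B\to c$ changes these counts to zero and one. It keeps the model linked and, as in Lemma A.6, leaves the law unchanged. The two types are $(1,0)$ and $(0,1)$ in some order, so (4) gives a twist.

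*[$C_Y\cap C_S=\emptyset$.]* Use the forest construction with a bidirected path from some $c\in C_Y$ to some $c'\in C_S$. Consider two models:

- $F=F_0\cup\{B\to c\}$ gives $Y=\tilde DW_BW_Y$ and $\tilde S=W_S$.
- $F=F_0\cup\{B\to c'\}$ gives $Y=W_Y$ and $\tilde S=\tilde DW_BW_S$.

The bidirected path starts in $T_Y$ and ends in $T_S$, so each of $W_Y$ and $W_S$ contains a source. Both models are therefore linked. Moving the edge moves one factor of $B$ from $r_c$ to $r_{c'}$, which leaves (5) unchanged. By (4), this is a twist.

If $B\ne D$, Lemma A.6 gives a shift. If $B=D$, then $W_B=1$. The edge sets $F_0$ and $F_0\cup\{D\to c,\ D\to c'\}$ then give linked models of types $(0,0)$ and $(1,1)$ with the same law (5). They form a shift. ∎

#### A.2.3 Failure with the sample alone

**Lemma A.9.** *If $B=S$, there is a sample twist.*

*Proof.* Let $F$ be a directed path from $D$ through $S$ to $Y$, with no sources. Then $Y_d=(2d-1)W$ and $\tilde S=\tilde DW'$, so $m_1-m_0=2\,\mathbb EW>0$. Deleting the edge out of $S$ makes $Y_1=Y_0$. It changes no residual when $\tilde S=1$, so it preserves $p(v,S=1)$. ∎

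**Lemma A.10.** *Suppose conditions 1 and 2 hold, $B\ne S$, and the district of $B$ contains some $c\in C_Y$. Then there is a sample twist.*

*Proof.* Here $B\notin\{D,Y,S\}$. We build two models whose distributions of $B$ differ in a way that selection exactly hides.

*[First model.]* Use the forest construction with a bidirected path from $B$ to $c$, and take $F=F_0\cup\{B\to c\}$. Write $W_Y=\eta_cW_Y^-$. Then
$$\mathbb E[(Y_1-Y_0)S]=\theta\kappa,\qquad \kappa=\mathbb E[W_BW_Y^-(1+W_S)].$$
We have $\kappa>0$, since any product of sources and $\eta$'s has nonnegative mean and $W_BW_Y^-W_S$ contains no source.

Choose a directed path of length $\ell\ge1$ from $B$ to $S$. By condition 2 it avoids $Y$. Give its $j$th interior node a second sign coordinate $Z_j$, and put $Z_0=B$. Generate $Z_j$ from $Z_{j-1}$ with fresh noise, using the kernel $L(z'\mid z)=(1+\theta zz')/2$. Nothing else in the first model reads the new coordinates.

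*[Second model.]* Put $t=\theta^\ell$ and $h_j(z)=1+\theta^{\ell-j}z$ for $0\le j<\ell$. Then $\sum_{z'}L(z'\mid z)h_j(z')=h_{j-1}(z)$ for $1\le j<\ell$. Make four changes, each using only private noise.

1. With probability $t$, overwrite $B$ by $+1$.
2. When $B=b$, replace $\eta_c$ by a sign $\eta_c(b)$ with mean $\theta(1+tb)/(1-t)$. This mean lies in $(0,1)$.
3. Generate $Z_j$ using the kernel $L(z'\mid z)h_j(z')/h_{j-1}(z)$.
4. Select a unit only if its parity equation gives $\tilde S=1$, and then only with probability $(1-\theta)/h_{\ell-1}(Z_{\ell-1})$.

The resulting model is positive and has graph $G$. We mark its probabilities with a prime.

*[The sample laws agree.]* Given the sources, the factors for $B$ and $c$ are now
$$\tfrac12\big(1+tb+(1-t)\theta r_Bu_B\big)\qquad\text{and}\qquad\tfrac12\Big(1+\theta\,\frac{1+tb}{1-t}\,r_cu_c\Big).$$
Each interior node $X$ of the bidirected path contributes $\frac12(1+\theta r_Xu_X)$. Expand the product and average over the sources. Only the term with no $u$ factor and the term with all of them survive. Changes 1 and 2 therefore multiply the law (5) by $1+tb$.

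On $S=1$, changes 3 and 4 contribute a telescoping factor $(1-\theta)/h_0(b)=(1-\theta)/(1+tb)$. Hence
$$p'(v,S=1)=(1-\theta)\,p(v,S=1).$$

*[The effects differ.]* Overwritten units have $Y_1=Y_0$. For the others, $B_d=(2d-1)W_B$, so
$$Y_1-Y_0=W_BW_Y^-\big(\eta_c(1)+\eta_c(-1)\big).$$
For these units $B$ is a fair sign given all noise other than the treatment coin. Given $B=b$, the retention probability in change 4 has mean $(1-\theta)/(1+tb)$. Its average over $b$ is $(1-\theta)/(1-t^2)$. Therefore
$$\mathbb E'[(Y_1-Y_0)S]=(1-t)\cdot\frac{2\theta}{1-t}\cdot\frac{1-\theta}{1-t^2}\cdot\frac\kappa2=\frac{(1-\theta)\,\theta\kappa}{1-t^2}.$$
The second SPATE equals the first divided by $1-t^2$. The first is positive, so they differ. ∎

### A.3 Theorems

**Theorem A.1.** *The Agreement Results hold.*

*Proof.* Among selected units, let $h$ be the share with $(Y_0,Y_1)=(0,1)$, and let $n_y$ be the share with $Y_0=Y_1=y$. Selection of an unaffected unit does not depend on $D$, so selected units of either unaffected type are treated with probability $\pi$. Helped units always have $Y=D$ and hurt units never do. Thus
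$$a=h+\pi n_1+(1-\pi)n_0,\qquad m_1=h+n_1,\qquad 1-m_0=h+n_0 .$$
This gives the equations in (1), with $x=n_1-n_0$. Since $\pi_dn_y\le q_{dy}$, we have $0\le n_y\le\bar n_y$, which gives the range of $x$.

Conversely, fix any $n_y\in[0,\bar n_y]$. Give mass $n_y$ to always-selected units with $Y_0=Y_1=y$. For each $(d,y)$, give mass $q_{dy}/\pi_d-n_y$ to units with $Y_d=y$ and $Y_{1-d}=1-y$ that are selected exactly when $Y=y$. The selected mass in cell $(d,y)$ is then $q_{dy}$. After normalization, this population produces $q$ and attains $x=n_1-n_0$.

Subtracting in (1) gives $\text{SPATE}=2a-1+(1-2\pi)x$. This proves (2) and the formula for the width. Finally, $\bar n_y=\pi\bar n_y+(1-\pi)\bar n_y\le q_{1y}+q_{0y}$, so $\bar n_0+\bar n_1\le1$. ∎

**Theorem A.2.** *The Finite Sample Results hold.*

*Proof.* For a unit affected by treatment, $(2D_i-1)(2Y_i-1)$ equals its effect. For an unaffected unit, it is a fair sign and the effect is zero. The outcomes, and hence $\mathcal I$, do not depend on the coins of unaffected units. Given $\mathcal I$, those signs remain independent and fair. This proves the exact error statement, and Hoeffding's inequality gives the interval.

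For uniqueness, fix any records $(d_i,y_i)_{i\le N}$. Take $N$ affected units, where unit $i$ has outcome $y_i$ under treatment $d_i$ and is selected exactly when its outcome is $y_i$. With positive probability all are selected. On that event the records are the given ones and the SATE equals $\hat\tau$. Any conditionally unbiased estimator must therefore equal $\hat\tau$ at these records. ∎

**Theorem A.3.** *The Identification Results and the Census Results hold.*

*Proof.* By Lemma A.1, we may take $\pi=1/2$.

Suppose LBC holds. Lemma A.2 identifies the SPATE, together with Lemma A.3 if $B\ne Y$. If $B=D$, Lemma A.3 with $f=S$ identifies each mean. If $B\ne D$, the shift of Lemma A.6 shows that only multiples of the SPATE are identified. These conclusions apply to the sample and to a census.

Suppose condition 1 or 2 fails. Lemmas A.6–A.8 give both a shift and a twist. No nonzero combination is identified, even from a census.

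Suppose only condition 3 fails. Then $B\ne D$, so there is a shift. Lemma A.9 or A.10 gives a sample twist, so the sample identifies no nonzero combination. By Lemma A.4 and the shift, a census identifies exactly the multiples of the SPATE. ∎

**Corollary A.1.** *In the designs of Section 4.3, the balanced effect is identified from the sample if and only if LBC holds after the arrows into $D$ are deleted.*

*Proof.* Replacing the equation for $D$ by a fair coin multiplies $p(v,s)$ by the known positive factor $g/2$. The sample laws before and after the replacement therefore determine each other. Every positive model of the reduced graph with a fair coin arises in this way.

Conditioning on all exogenous variables except that of $D$ gives
$$\mathbb E[g(Y_1-Y_0)S]=\mathbb E[(Y_1-Y_0)(S_0+S_1)],\qquad \mathbb E[gS]=\mathbb E[S_0+S_1].$$
The balanced effect is thus the SPATE of the fair-coin model, and Theorem A.3 applies. ∎
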